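# Confounding Equivalence Beyond Pre-treatment Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts often compute an adjusted estimate in two ways and take agreement as support for both. Pearl and Paz characterized when two covariate sets give the same back-door estimand, provided that neither contains a descendant of the treatment. We remove this restriction. In any acyclic causal graph, with hidden variables and any number of treatments and outcomes, two sets give the same back-door estimand, or the same front-door estimand, if and only if they leave the same *walks* open. Quadratically many conditional independence tests decide this without the graph. We also characterize when a back-door estimand equals a front-door estimand. It follows that, for a single treatment and almost every model, such an equality implies that both estimands are the causal effect, as long as the back-door set precedes the treatment and is associated with it. Finally, we answer the question of Pearl and Paz of whether equivalence tests distinguish the same graphs as conditional independence tests. The results hold for linear Gaussian models and for every fixed choice of finite state spaces.

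## 1 Introduction

The effect of treatments $T$ on outcomes $Y$ is commonly estimated by inserting a covariate set $Z$ into one of two formulae (Pearl, 1995). The *back-door* formula is

$$B_Z(\mathbf y\mid\mathbf t)=\sum_{\mathbf z}P(\mathbf y\mid\mathbf t,\mathbf z)P(\mathbf z),\tag{1}$$

and the *front-door* formula is

$$F_Z(\mathbf y\mid\mathbf t)=\sum_{\mathbf z}\Big(\sum_{\mathbf t'}P(\mathbf y\mid\mathbf t',\mathbf z)P(\mathbf t')\Big)P(\mathbf z\mid\mathbf t).\tag{2}$$

Given the graph, it is known exactly when each equals $P(\mathbf y\mid do(\mathbf t))$ (Shpitser et al., 2010; Freni et al., 2026b). An analyst without the graph cannot apply these criteria, but can check whether two estimates agree. To interpret the check, one must know all the reasons for which two formulae can agree, including those for which both are wrong.

Pearl and Paz (2010, 2014) call two sets *confounding equivalent* if they give the same value of (1). For a treatment and two sets of its non-descendants, they show that this happens exactly when both sets satisfy the back-door criterion, or the treatment has the same Markov boundary in both. This leaves out front-door sets, and any set that may contain a mediator.

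Our starting point is the work of Shah et al. (2023) on front-door adjustment with an unknown graph. They assume a hidden confounder of the treatment and the outcome, and exploit the fact that conditioning on the treatment joins this confounder to every other connection that enters the treatment. They obtain two post-treatment sets with the same front-door estimand. These sets are linked by a pair of conditional independences and share a part that is independent of the treatment. This suggests a converse question: *what must be true of a causal graph for two adjustment formulae to agree?*

**Contributions.** We build the argument of Shah et al. into a definition, by considering walks that may return to the treatment and pass through it as a collider. With these walks we obtain four results.

1. We characterize confounding equivalence for arbitrary sets, and show that it coincides with front-door equivalence (Theorem 1).
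2. We characterize equality between a back-door and a front-door estimand (Theorem 2).
3. We show that this equality certifies identification, given only that the back-door set is pre-treatment and associated with the treatment (Theorem 3).
4. We determine exactly which graphs equivalence tests can distinguish (Theorem 4). Pearl and Paz (2010, Section 6) pose this as an open question.

### 1.1 Related Work

**Equivalence and collapsibility:** The two rules for adding or deleting a covariate that we use go back to Stone (1993) and Robins (1997); see also Greenland and Pearl (2011). Pearl and Paz (2010) show that these rules generate all equivalences between pre-treatment sets. They also observe that open *paths* do not determine the estimand, because conditioning on the treatment connects an instrument to the outcome. For descendants of the treatment, they suggest a modified Markov boundary (2010, footnote 2) and a broader notion of admissibility (2014). Section 4 gives an equivalent pair that neither extension covers.

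**Validity of a single formula:** Shpitser et al. (2010) give a complete criterion for (1). Building on Wu and Robeva (2026), Freni et al. (2026b) give one for (2), using the same two deletion rules, conditions on walks, and Gaussian counterexamples. Freni et al. (2026a) check given formulae within parametric families. These works compare a formula with the causal effect. We compare two formulae, neither of which need be valid, and we prove necessity for binary variables as well.

**Evidence for identification from data:** Entner et al. (2013) and Bhattacharya and Nabi (2022) verify back-door and front-door assumptions with an auxiliary variable. Bhattacharya et al. (2026) use such tests to weight competing estimates. Su and Henckel (2022) use disagreement between adjustment sets to reject a candidate graph. Glynn and Kashin (2018) compare the biases of the two formulae. Huber et al. (2026, Section 4) point out that the two can agree within covariate strata while sharing a bias. Theorem 3 gives a comparison for which this generically cannot happen.

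## 2 Preliminaries and Problem Formulation

**Notations.** Capital letters denote sets of vertices, lower-case letters denote vertices, and bold letters denote values. We write $Z+v$ and $Z-v$ for adding and removing a vertex, and $Z\triangle W$ for the symmetric difference. Every vertex is its own ancestor. The symbol $\perp$ denotes d-separation.

**Causal models.** Let $\mathcal G$ be a directed acyclic graph (DAG) on a finite set $V$, some of whose vertices may be hidden. A semi-Markovian graph is covered by replacing each bi-directed edge with a hidden parent. Fix disjoint non-empty sets $T,Y\subseteq V$. A *covariate set* is any subset of $V\setminus(T\cup Y)$.

**Definition 1.** A *model family* for $\mathcal G$ is one of the following.

1. For a fixed choice of finite state spaces, each with at least two states, all strictly positive distributions that factorize according to $\mathcal G$.
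2. All centered linear structural equation models on $\mathcal G$ with independent Gaussian errors of positive variance. Sums are then read as integrals.

We fix a family, and write $\equiv$ for an equality that holds in all its members. In the finite case, (1) and (2) are rational functions of the parameters. In the Gaussian case, their means and covariances are. Hence an equality between two of these formulae either holds identically or holds only on a Lebesgue null set of parameters.

### 2.1 Adding one covariate

Both formulae are averages of

$$\Theta_Z(\mathbf y\mid\mathbf t,\mathbf t')=\sum_{\mathbf z}P(\mathbf y\mid\mathbf t,\mathbf z)P(\mathbf z\mid\mathbf t').$$

Specifically,

$$B_Z(\mathbf y\mid\mathbf t)=\sum_{\mathbf t'}\Theta_Z(\mathbf y\mid\mathbf t,\mathbf t')P(\mathbf t'),\qquad F_Z(\mathbf y\mid\mathbf t)=\sum_{\mathbf t'}\Theta_Z(\mathbf y\mid\mathbf t',\mathbf t)P(\mathbf t').\tag{3}$$

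Note that $B_\emptyset=P(\mathbf y\mid\mathbf t)$ and $F_\emptyset=P(\mathbf y)$.

**Definition 2.** A vertex $v\notin T\cup Y\cup Z$ is *free for $Z$* if $v\perp T\mid Z$ or $v\perp Y\mid T\cup Z$.

Adding a free vertex does not change $\Theta_Z$ (Lemma 1 in Appendix A).

### 2.2 Open walks

A *walk* is a sequence of vertices in which consecutive vertices are adjacent. Vertices and edges may repeat, and a walk may turn back along the edge it has just used. An interior occurrence of a vertex is a *collider* if both of its edges point into it, and a *non-collider* otherwise. A walk is *connecting given $C$* if all its colliders and none of its non-colliders lie in $C$.

**Definition 3.** A walk from $T$ to $Y$ is *$Z$-open* if it is connecting given $T\cup Z$. The set of $Z$-open walks is denoted by $\mathcal O(Z)$.

The treatments belong to the conditioning set. For example, $t\leftarrow v\to t\leftarrow u\to y$ is $\emptyset$-open but not $\{v\}$-open.

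## 3 Confounding Equivalence Beyond Pre-treatment Covariates

We first compare two sets in the same formula and then compare the two formulae. We follow with an algorithm and with the relation to conditional independence tests.

### 3.1 Two sets in the same formula

Our first result places no restriction on the position of the covariates in the graph. Its proof is in Appendix B.

**Theorem 1 (Complete criterion for equivalence).** *For every model family and all covariate sets $Z,W$, the following are equivalent.*

- *(a) $\mathcal O(Z)=\mathcal O(W)$.*
- *(b) There is a sequence $Z=Z_0,\dots,Z_k=W$, with $k=|Z\triangle W|$, in which any two consecutive sets are $S$ and $S+v$, in some order, with $v$ free for $S$.*
- *(c) $\Theta_Z\equiv\Theta_W$.*
- *(d) $B_Z\equiv B_W$.*
- *(e) $F_Z\equiv F_W$.*

We call such sets *equivalent*. By (a), the notion does not depend on the model family. By (b), it depends only on the d-separations among $T\cup Y\cup Z\cup W$. In particular, constraints other than conditional independences, such as Verma constraints, never produce an additional equivalence.

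### 3.2 A back-door set against a front-door set

The next result says that $B_Z$ and $F_W$ agree exactly when $Z$ and $W$ leave complementary sets of walks open. Its proof is in Appendix C.

**Theorem 2 (Back-door and front-door duality).** *For every model family and all covariate sets $Z,W$, the following are equivalent.*

- *(a) $\mathcal O(\emptyset)$ is the disjoint union of $\mathcal O(Z)$ and $\mathcal O(W)$.*
- *(b) $\Theta_Z(\mathbf y\mid\mathbf t,\mathbf t')\equiv\Theta_W(\mathbf y\mid\mathbf t',\mathbf t)$.*
- *(c) $B_Z\equiv F_W$.*
- *(d) $B_W\equiv F_Z$.*

Condition (a) is restrictive, because two walks that enter a treatment can be joined there. This gives a certificate of identification, which we prove in Appendix D.

**Theorem 3 (Agreement certifies identification).** *Let $T=\{t\}$. Every model family has a null set of parameters outside which the following holds for all covariate sets $Z,W$. If*

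- *(i) $Z$ contains no descendant of $t$,*
- *(ii) $t$ and $Z$ are not independent, and*
- *(iii) $B_Z(\mathbf y\mid\mathbf t)=F_W(\mathbf y\mid\mathbf t)$ for all $\mathbf t,\mathbf y$,*

*then $Z$ satisfies the back-door criterion, and both formulae equal $P(\mathbf y\mid do(\mathbf t))$.*

For observed sets, (ii) and (iii) are properties of the observed distribution. The only side information is (i). Nothing is assumed about $W$, about the children of $t$, or about hidden confounders.

### 3.3 Algorithm for testing equivalence

**Algorithm 1: Equivalence test without the graph.**

> **Input:** $T,Y,Z,W$, and a conditional independence oracle for a distribution faithful to $\mathcal G$.
>
> **While** $Z\ne W$:
>
> 1. If some $v\in Z\triangle W$ is free for $Z-v$, replace $Z$ by $Z\triangle\{v\}$.
> 2. Otherwise, if some $v\in Z\triangle W$ is free for $W-v$, replace $W$ by $W\triangle\{v\}$.
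> 3. Otherwise, **return** "not equivalent".
>
> **Return** "equivalent".

Each step replaces a set by an equivalent one. By Theorem 1(b), a step is available whenever the two sets are distinct and equivalent. The algorithm is therefore correct. A round uses at most $4|Z\triangle W|$ tests and reduces $|Z\triangle W|$ by one, so at most $2k(k+1)$ tests are used in total.

When the graph is known, both walk conditions can be checked in linear time. Condition (a) of Theorem 1 fails exactly when a walk in $\mathcal O(Z)\cup\mathcal O(W)$ visits $Z\triangle W$. Condition (a) of Theorem 2 fails exactly when a $Z$-open walk visits $Z$, a $W$-open walk visits $W$, or an $\emptyset$-open walk visits both sets or neither. Each is a reachability problem whose state records the vertex, the direction of the last edge, and which sets have been visited.

### 3.4 Relation to conditional independence tests

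Pearl and Paz (2010) ask whether equivalence tests have the same power to discriminate between graphs as conditional independence tests, when the treatment and the outcome range over all pairs of variables. They do, with exactly one exception.

Call a pair of observed vertices *detached* if it is d-separated, given $\emptyset$, from all other observed vertices. Let $\mathcal I(\mathcal G)$ be the set of triples $(a,b,S)$, with $a\neq b$ observed and $S$ a set of other observed vertices, such that $a\perp b\mid S$ or $\{a,b\}$ is detached. The following result is proved in Appendix E.

**Theorem 4 (Discriminating power).** *Two DAGs $\mathcal G,\mathcal G'$ with the same observed vertices have the same equivalent pairs of observed sets, for every choice of one observed treatment and one observed outcome, if and only if $\mathcal I(\mathcal G)=\mathcal I(\mathcal G')$.*

Thus, among graphs without detached pairs, equivalence tests determine the Markov equivalence class.

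## 4 Examples

Throughout this section, $u$ is hidden.

**Post-treatment sets.** Consider $t\to b\to z\to y$ with $t\leftarrow u\to y$, a graph from Shah et al. (2023). The sets $\{b\}$ and $\{z\}$ are equivalent, since $z\perp t\mid b$ and $b\perp y\mid\{t,z\}$. Neither is valid in (1), and their Markov boundaries differ. The boundaries still differ after removing the vertices that are d-separated from $y$ given $t$, which is the modification suggested by Pearl and Paz (2010). If we add the edge $t\to y$, the sets remain equivalent although neither is valid in either formula.

**Several treatments.** Consider $t_1\leftarrow a\to b\to y$ and $t_2\leftarrow u\to y$, together with $t_1\to y\leftarrow t_2$. The sets $\{a\}$ and $\{b\}$ are pre-treatment, invalid, and have different Markov boundaries. They are equivalent, since $b\perp T\mid a$ and $a\perp y\mid T+b$. So the single-treatment dichotomy does not extend to joint treatments, even for pre-treatment sets.

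**The certificate.** Theorem 3 applies to $z\to t\to w\to y$ with $z\to y$, taking $Z=\{z\}$ and $W=\{w\}$. Here there is no pre-treatment witness for the rule of Entner et al. (2013), and no hidden confounder as required by Shah et al. (2023).

Neither (i) nor (ii) can be dropped. With two parallel mediators $t\to z\to y$ and $t\to w\to y$, we have $B_{\{z\}}\equiv F_{\{w\}}$. With $t\to w\to y$ and $t\leftarrow u\to w$, we have $B_\emptyset\equiv F_{\{w\}}$. In both graphs the common value generally differs from the causal effect.

## 5 Conclusion and Discussion

We characterized every identity between two formulae of the form (1) or (2). Each is determined by the open walks, once walks may pass through the treatments as colliders. Agreement between two uses of the same formula can occur when both are biased. Agreement between the two formulae is more informative, and certifies both under the conditions of Theorem 3.

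Our results concern population quantities. Like results that assume faithfulness, Theorem 3 excludes a null set and gives no uniform finite-sample guarantee near that set. We have also not treated time-varying adjustment, or front-door formulae that additionally stratify on baseline covariates.

# Appendix

## A Preliminaries about walks

We use two published facts, together with the global Markov property.

**Fact 1** (Shachter, 1998; Koster, 2002). For disjoint sets $A,A',C$, we have $A\not\perp A'\mid C$ if and only if some walk from $A$ to $A'$ is connecting given $C$.

**Fact 2** (Spirtes et al., 2000). Every DAG has a linear Gaussian model whose conditional independences are exactly its d-separations.

We write $\alpha\gamma$ for the concatenation of walks and $\alpha^{-1}$ for reversal. A *$Z$-prefix* is a walk with at least one edge that starts in $T$ and is connecting given $T\cup Z$. Three observations will be used repeatedly.

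- **(W1)** For $v\notin T\cup Z$, some $Z$-prefix ends at $v$ if and only if $v\not\perp T\mid Z$. To see this, cut a walk at its last visit to $T$. In particular, $\mathcal O(Z)=\emptyset$ if and only if $T\perp Y\mid Z$. In that case $B_Z\equiv P(\mathbf y)$ and $F_Z\equiv P(\mathbf y\mid\mathbf t)$.
- **(W2)** A $Z$-open walk is $W$-open if and only if it avoids $Z\triangle W$.
- **(W3)** A non-collider on a walk is a proper ancestor of a collider or an endpoint of the walk. To see this, follow the walk along an outgoing edge.

**Lemma 1 (One vertex).** *For $v\notin T\cup Y\cup Z$, the following are equivalent: (a) $v$ is free for $Z$; (b) no walk in $\mathcal O(Z)\cup\mathcal O(Z+v)$ visits $v$; (c) $\mathcal O(Z)=\mathcal O(Z+v)$. They imply $\Theta_Z\equiv\Theta_{Z+v}$.*

*Proof.* By (W2), (b) and (c) are equivalent. If (b) fails, the parts of the walk before its first visit and after its last visit to $v$ show that (a) fails.

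If (a) fails, take a $Z$-prefix $\alpha$ ending at $v$ and a walk $\gamma$ from $v$ to $Y$ that is connecting given $T\cup Z$, each containing $v$ once. Then $\alpha\gamma$ is $(Z+v)$-open if $v$ is a collider on it, and $Z$-open otherwise. So (b) fails.

For the last claim, if $v\perp Y\mid T\cup Z$ then $P(\mathbf y\mid\mathbf t,\mathbf z,\mathbf v)=P(\mathbf y\mid\mathbf t,\mathbf z)$. If $v\perp T\mid Z$ then $P(\mathbf z,\mathbf v\mid\mathbf t')=P(\mathbf z\mid\mathbf t')P(\mathbf v\mid\mathbf t,\mathbf z)$. In both cases, summing out $\mathbf v$ in $\Theta_{Z+v}$ gives $\Theta_Z$. ∎

**Lemma 2 (Detours).**

*(a) Let $\pi$ be a walk from $T$ to $Y$ with no non-collider in $T\cup Z$, all of whose colliders are ancestors of $T\cup Y\cup Z$. Then either $\pi$ is $Z$-open, or some $Z$-open walk coincides with $\pi$ up to the first collider of $\pi$ outside $T\cup Z$.*

*(b) If a $Z$-open walk visits $v\notin T\cup Y\cup Z$, then every $Z$-prefix ending at $v$ extends to a $Z$-open walk.*

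*Proof.* (a) Process the colliders outside $T\cup Z$ in order. From each, take a shortest directed path $\delta$ to $T\cup Y\cup Z$, possibly of length zero. If $\delta$ ends in $Y$, follow it and stop. Otherwise insert $\delta\delta^{-1}$ and continue.

(b) By (W3), $v$ is an ancestor of $T\cup Y\cup Z$. Append to the prefix the part of the open walk after a visit to $v$, and apply (a). ∎

**Lemma 3 (Unvisited vertices).** *Suppose that no $Z$-open walk visits $v\notin T\cup Y$.*

*(a) If $v\in Z$ has no proper descendant in $T\cup Y\cup Z$, then $\mathcal O(Z-v)=\mathcal O(Z)$.*

*(b) If $v\notin Z$ is an ancestor of $T\cup Y\cup Z$, then $\mathcal O(Z+v)=\mathcal O(Z)$.*

*Proof.* In (a), no $(Z-v)$-open walk visits $v$, by (W3). In (b), a $(Z+v)$-open walk visiting $v$ would give a $Z$-open walk visiting $v$, by Lemma 2(a). In both cases Lemma 1 applies. ∎

## B Complete criterion for equivalence

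We prove Theorem 1. Lemma 1 gives (b) ⇒ (c), and (3) shows that (c) implies (d) and (e). It remains to show that (a) implies (b), and that each of (d) and (e) implies (a).

### B.1 Proof that (a) implies (b)

Suppose that $Z\ne W$. By (W2), no walk in $\mathcal O(Z)=\mathcal O(W)$ visits $Z\triangle W$. Choose $v\in Z\triangle W$ with no proper descendant in $Z\triangle W$. By symmetry, assume $v\in Z\setminus W$.

If $v$ has no proper descendant in $T\cup Y\cup Z$, then $\mathcal O(Z-v)=\mathcal O(Z)$ by Lemma 3(a). Otherwise $v$ has a descendant in $T\cup Y\cup(Z\cap W)$, and $\mathcal O(W+v)=\mathcal O(W)$ by Lemma 3(b). By Lemma 1, either change is a step of the kind allowed in (b). It reduces $|Z\triangle W|$ by one, so induction completes the proof. ∎

### B.2 Proof of necessity

We need two lemmas. The first uses the collider at the treatment to isolate a single vertex on which two sets differ.

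**Lemma 4 (Reflection).** *Let $\rho\in\mathcal O(Z)\cap\mathcal O(W)$, and suppose that some $\pi\in\mathcal O(Z)\triangle\mathcal O(W)$ uses the first edge of $\rho$. Then some $\pi'\in\mathcal O(Z)\triangle\mathcal O(W)$ contains every vertex of $\rho$ and visits $Z\triangle W$ exactly once, entering and leaving by the same edge.*

*Proof.* Let $\Delta=Z\triangle W$, and assume by symmetry that $\pi\in\mathcal O(Z)$. By (W2), $\rho$ avoids $\Delta$ and $\pi$ visits it. Let $e$ be the first edge of $\rho$, joining $t\in T$ to $u$. There are two cases.

*(i) $e$ points into $t$.* Take an occurrence of $t$ on $\pi$ next to a use of $e$. It is the start of $\pi$ or a collider, so every edge of $\pi$ at this occurrence points into $t$. Follow $\pi$ from there, in a direction in which it visits $\Delta$, until the first such visit. Call this walk $\alpha$, and put $\pi'=\alpha\alpha^{-1}\rho$. The junction of $\alpha^{-1}$ and $\rho$ is a collider in $T$.

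*(ii) $e$ points out of $t$.* Interior occurrences of $t$ are colliders, so $e$ is also the first edge of $\pi$. Write $\rho=e\rho'$, and let $e\alpha$ be the part of $\pi$ up to its first visit to $\Delta$. Put $\pi'=e\alpha\alpha^{-1}\rho'$. Since $e$ points into $u$, the first edge of $\alpha$ points into $u$ exactly when $u\in T\cup Z$. The same holds for $\rho'$, if it has an edge. So the junction of $\alpha^{-1}$ and $\rho'$, if interior, is a collider exactly when $u\in T\cup Z$.

In both cases, every interior occurrence on $\pi'$ other than the end of $\alpha$ meets the connecting condition for both $T\cup Z$ and $T\cup W$. The end of $\alpha$ lies in exactly one of $Z$ and $W$, so it meets exactly one of the two conditions. ∎

The second lemma rules out cancellation in two basic situations. We defer its proof to Appendix F. For a real function $h$ of $Y$, let $B_Z(h\mid\mathbf t)$ and $F_Z(h\mid\mathbf t)$ be its means under (1) and (2).

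**Lemma 5 (No cancellation).** *The following hold in every model family.*

*(a) If $v\notin T\cup Y\cup Z$ is not free for $Z$, then $B_Z\not\equiv B_{Z+v}$ and $F_Z\not\equiv F_{Z+v}$.*

*(b) If $\mathcal O(Z)\neq\emptyset$, then for some member of the family, some $h$ and some $\mathbf t$, we have $B_Z(h\mid\mathbf t)>\mathbb E[h]$ and $F_Z(h\mid\mathbf t)<\mathbb E[h\mid\mathbf t]$.*

Now suppose that $\mathcal O(Z)\neq\mathcal O(W)$. We show that both (d) and (e) fail.

Deleting an edge gives a subfamily of models. It removes the open walks that use the edge and affects no others. We may therefore delete edges until every walk in the non-empty set $\mathcal O(Z)\triangle\mathcal O(W)$ uses all remaining edges. Isolated vertices are free, so we remove them from $Z$ and $W$. We then have the following, and likewise for $W$:

$$\text{if a $Z$-open walk uses all edges, then $Z$ is the set of non-isolated sinks outside $T\cup Y$.}\tag{4}$$

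Indeed, vertices of $Z$ occur on the walk only as colliders, and every other non-isolated vertex outside $T\cup Y$ occurs as a non-collider.

*Case 1: $\mathcal O(Z)\cap\mathcal O(W)\ne\emptyset$.* Lemma 4 applies. The walk $\pi'$ uses all edges and so visits every non-isolated vertex. Hence $Z\triangle W$ is a single vertex. By Lemma 1 it is not free for $Z\cap W$, and Lemma 5(a) gives the claim.

*Case 2: $\mathcal O(Z)\cap\mathcal O(W)=\emptyset$.* If both sets of walks were non-empty, (4) would give $Z=W$. So, by symmetry, $\mathcal O(W)=\emptyset\ne\mathcal O(Z)$. By (W1), $B_W\equiv P(\mathbf y)$ and $F_W\equiv P(\mathbf y\mid\mathbf t)$. Lemma 5(b) gives the claim. ∎

## C Back-door and front-door duality

We prove Theorem 2. By (3), (b) implies (c) and (d). Since (a) is symmetric in $Z$ and $W$, it suffices to prove (a) ⇒ (b) and (c) ⇒ (a).

### C.1 Proof that (a) implies (b)

We may assume that the outcomes are sinks. Otherwise, give each outcome a new child that copies it, and take the copies as outcomes. This appends one edge to every open walk and leaves $\Theta_Z$ and $\Theta_W$ unchanged. The argument below uses only the Markov property and positivity of the original variables.

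By (a) and (W2),

$$\begin{gathered}\text{$Z$-open walks avoid $Z$, and $W$-open walks avoid $W$;}\\ \text{every $\emptyset$-open walk visits exactly one of $Z$ and $W$.}\end{gathered}\tag{5}$$

Let $A$ be the set of ancestors of $T\cup Y$. Split $A\setminus(T\cup Y)$ into the set $H$ of vertices visited by $\emptyset$-open walks and the remainder $U$. Let $N=\{v\in A\setminus(T\cup Y):v\perp T\}$. By (W1), $N\subseteq U$. Put $Z_1=Z\cap H$ and $W_1=W\cap H$. These two sets are disjoint by (5). The set $N$, which may contain hidden vertices, plays the role of the treatment-independent part in Shah et al. (2023).

**Step 1: $\mathcal O(Z)=\mathcal O(Z_1\cup N)$.** Remove the vertices of $Z\setminus A$ in reverse topological order by Lemma 3(a). Then add the missing vertices of $U$ by Lemma 3(b). This gives $\mathcal O(Z)=\mathcal O(Z_1\cup U)$, and these walks avoid $U$.

By (W2), it remains to show that no $(Z_1\cup N)$-open walk visits a vertex $v\in U\setminus N$. Suppose one does. Since $v\not\perp T$, we can replace its part before the visit by an $\emptyset$-prefix ending at $v$. The new walk has all its colliders in $A$ and no non-collider in $T$. Lemma 2(a) then gives an $\emptyset$-open walk through $v$, contradicting $v\in U$.

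The same argument applies to $W$. By Theorem 1, we may now assume that $Z=Z_1\cup N$ and $W=W_1\cup N$. Condition (a), and hence (5), still holds.

**Step 2: $T\perp Y\mid Z\cup W$.** Suppose that $\pi\in\mathcal O(Z\cup W)$. If $\pi$ avoids $Z\cup W$, it is $\emptyset$-open and contradicts (5). Otherwise assume, by symmetry, that its first visit to $Z\cup W$ is in $Z$. Lemma 2(a) gives a $Z$-open walk that retains this visit, again contradicting (5).

**Step 3: $Z_1\perp W_1\mid T\cup N$.** We begin with two observations. First, the $N$-prefixes are exactly the $\emptyset$-prefixes, and they avoid $N$. Indeed, a first visit to $N$ would contradict (W1). Second, by Lemma 2(b) and (5),

$$\text{an $\emptyset$-prefix ending in $W_1$ avoids $Z$, and one ending in $Z_1$ avoids $W$.}\tag{6}$$

Suppose the claim fails. Let $\gamma$ be a shortest walk from $Z_1$ to $W_1$ that is connecting given $T\cup N$, with endpoints $z\in Z_1$ and $w\in W_1$. It has no interior vertex in $Z_1\cup W_1$.

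If the first edge of $\gamma$ points out of $z$, take an $\emptyset$-prefix $\alpha$ ending at $z$. Then $\alpha\gamma$ is an $N$-prefix, hence an $\emptyset$-prefix, and it contradicts (6). The same reasoning applies at $w$. So the end edges of $\gamma$ point into $z$ and $w$, and $\gamma$ has an interior occurrence $f$ with both edges pointing out of it.

The vertex $f$ is outside $T\cup N$ because it is a non-collider, outside $Y$ because it has a child, and in $A$ by (W3). Thus some $\emptyset$-prefix $\alpha$ ends at $f$. Let $\gamma_z$ and $\gamma_w$ be the parts of $\gamma$ leading from $f$ to $z$ and to $w$. Both $\alpha\gamma_z$ and $\alpha\gamma_w$ are $N$-prefixes, so they are $\emptyset$-prefixes and avoid $N$. By (6), $\alpha\gamma_w$ avoids $Z$. Therefore

$$\alpha\,\gamma_z\,\gamma_z^{-1}\,\gamma_w$$

visits $Z$ only at the collider $z$, and is a $Z$-prefix ending at $w$. An $\emptyset$-open walk through $w$ exists, and it is $Z$-open by (5). So Lemma 2(b) extends this prefix to a $Z$-open walk that visits $Z$. This contradicts (5).

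**Step 4: The identity.** Steps 2 and 3, together with $N\perp T$, give

$$\Theta_Z(\mathbf y\mid\mathbf t,\mathbf t')=\sum_{\mathbf z_1,\mathbf w_1,\mathbf n}P(\mathbf y\mid\mathbf z_1,\mathbf w_1,\mathbf n)\,P(\mathbf w_1\mid\mathbf t,\mathbf n)\,P(\mathbf z_1\mid\mathbf t',\mathbf n)\,P(\mathbf n).$$

By symmetry, the right side also equals $\Theta_W(\mathbf y\mid\mathbf t',\mathbf t)$. ∎

### C.2 Proof that (c) implies (a)

Call a walk $\pi$ *bad* if

$$\mathbb 1[\pi\in\mathcal O(Z)]+\mathbb 1[\pi\in\mathcal O(W)]\neq\mathbb 1[\pi\in\mathcal O(\emptyset)].$$

A $Z$-open walk that is not bad is $\emptyset$-open, avoids $Z$, and visits $W$. The same holds with $Z$ and $W$ exchanged.

Suppose that a bad walk exists. As in Appendix B.2, delete edges until bad walks still exist and each uses all edges. Remove isolated vertices from $Z$ and $W$, so that (4) holds. We show that $B_Z\not\equiv F_W$.

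*Case 1: $\mathcal O(W)=\emptyset$.* Then $F_W\equiv B_\emptyset$ and $\mathcal O(Z)\ne\mathcal O(\emptyset)$. Theorem 1 gives the claim.

*Case 2: $\mathcal O(Z)=\emptyset$.* Then $B_Z\equiv F_\emptyset$ and $\mathcal O(W)\ne\mathcal O(\emptyset)$. Theorem 1 gives the claim.

*Case 3: both are non-empty, and one contains a bad walk.* We first show that $Z=W$. For this we may assume that the bad walk is in $\mathcal O(Z)$. By (4), $Z$ consists of sinks, so no $\emptyset$-open walk visits $Z$. Every $W$-open walk is therefore bad, and (4) gives $W=Z$.

If $Z=\emptyset$, then $F_W\equiv P(\mathbf y)$, and Lemma 5(b) gives the claim. If $Z\neq\emptyset$, an $\emptyset$-open walk would avoid $Z=W$, and so would be bad without using all edges. Hence $T\perp Y$. By Lemma 5(b), for some member of the family and some $h$ and $\mathbf t$,

$$B_Z(h\mid\mathbf t)>\mathbb E[h]=\mathbb E[h\mid\mathbf t]>F_W(h\mid\mathbf t).$$

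*Case 4: both are non-empty, and neither contains a bad walk.* We show that this cannot occur. Here $\mathcal O(Z)\subseteq\mathcal O(\emptyset)$, and every bad walk lies in $\mathcal O(\emptyset)\setminus\mathcal O(Z)$. Take $\rho\in\mathcal O(Z)$, which visits $W$. Lemma 4, applied to the sets $\emptyset$ and $Z$, gives an $\emptyset$-open walk $\pi'$ that visits both $Z$ and $W$. It is bad, so it uses all edges. It follows that $Z=\{z\}$, where $z$ has a single edge $z\to u$.

Now take $\sigma\in\mathcal O(W)$. It is $\emptyset$-open and avoids $W$. Each of its visits to $z$ has the form $u\leftarrow z\to u$. The edges next to this segment, where they exist, point into $u$ if $u\in T$ and out of $u$ otherwise. So replacing the segment by $u$ keeps the walk $\emptyset$-open. After all such replacements, the walk avoids $Z\cup W$. It is then a bad walk in $\mathcal O(Z)$, a contradiction. ∎

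## D Agreement certifies identification

We prove Theorem 3. For each pair of sets with $B_Z\not\equiv F_W$, discard the null set on which $B_Z=F_W$. At the remaining parameters, (iii) and Theorem 2 show that $\mathcal O(\emptyset)$ is the disjoint union of $\mathcal O(Z)$ and $\mathcal O(W)$. In particular, (5) holds.

By (ii), $t\not\perp Z$. So there is a collider-free path $\alpha$ from $t$ to some $z\in Z$ with no other vertex in $Z$. By (i), its first edge points into $t$.

Suppose that $Z$ fails to block some back-door path from $t$ to $Y$. By Lemma 2(a), there is a $Z$-open walk $\rho$ whose first edge points into $t$. This walk is $\emptyset$-open, avoids $Z$, and visits $W$. Consider $\alpha\alpha^{-1}\rho$, on which the junction at $t$ is a collider.

- If $z$ is a collider on this walk, the walk is $Z$-open and visits $Z$.
- If $z$ is a non-collider, the walk is $\emptyset$-open and visits both $Z$ and $W$.

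Both contradict (5). So $Z$ blocks all back-door paths and contains no descendant of $t$. The back-door theorem (Pearl, 1995) gives $B_Z=P(\mathbf y\mid do(\mathbf t))$, and (iii) gives the same for $F_W$. ∎

## E Discriminating power

We prove Theorem 4. All vertices and sets in this section are observed. By Theorem 1 and Lemma 1, knowing all equivalences is the same as knowing the truth values of all statements

$$v\not\perp t\mid S\quad\text{and}\quad v\not\perp y\mid S+t,\tag{7}$$

for distinct $t,v,y\notin S$. If $\{v,t\}$ or $\{v,y\}$ is detached, (7) is false. So (7) holds exactly when neither $(v,t,S)$ nor $(v,y,S+t)$ is in $\mathcal I(\mathcal G)$. Thus $\mathcal I(\mathcal G)$ determines the equivalences.

For the converse, fix $S$ and three vertices outside it. For each pair $e$ of these vertices, let $m_e\in\{0,1\}$ indicate d-connection given $S$. Let $k_e$ indicate d-connection given $S$ and the third vertex. The statements (7) reveal all products $m_ek_f$ with $e\ne f$.

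By Fact 2, $m$ and $k$ are the off-diagonal supports of a positive definite $3\times3$ matrix and of its inverse. If either support has at most one pair, that matrix is block diagonal and $m=k$. So there are two possibilities, which the products distinguish.

- *Inactive:* $m=k$ has at most one non-zero entry. All the products vanish.
- *Active:* both $m$ and $k$ have at least two non-zero entries. Then $m_e=\max_{f\ne e}m_ek_f$ and $k_f=\max_{e\ne f}m_ek_f$, so the products determine $m$ and $k$.

Now fix $a$ and $b$, and consider the hypercube of sets of other observed vertices. Call its edge between $S$ and $S+c$ active if the triple $a,b,c$ is active given $S$. The truth value of $a\perp b\mid S$ is constant along inactive edges, and is determined at both ends of an active edge.

If some edge is active, then $\{a,b\}$ is not detached. Since the hypercube is connected, the truth value is then determined at every $S$.

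If no edge is active, the truth value is the same for all $S$. If $a$ and $b$ are always d-connected, inactivity at $S=\emptyset$ shows that the pair is detached. Otherwise they are always d-separated. In both cases $(a,b,S)\in\mathcal I(\mathcal G)$ for every $S$.

Hence the equivalences determine $\mathcal I(\mathcal G)$. ∎

## F Proof of Lemma 5

### F.1 Linear Gaussian models

Take a model as in Fact 2. Let $\beta_Z$ be the coefficient matrix of $T$ in the regression of $Y$ on $T\cup Z$. The mean of $B_Z(\cdot\mid\mathbf t)$ is $\beta_Z\mathbf t$, and the mean of $F_Z(\cdot\mid\mathbf t)$ is $(\beta_\emptyset-\beta_Z)\mathbf t$.

For (a), the omitted-variable formula (Cochran, 1938) writes $\beta_Z-\beta_{Z+v}$ as an outer product. One factor is the coefficient of $v$ in the regression of $Y$ on $T\cup Z\cup\{v\}$. The other is the coefficient of $T$ in the regression of $v$ on $T\cup Z$. Both are non-zero because $v$ is not free.

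For (b), (W1) gives $\beta_Z\ne0$. Choose $\mathbf t$ and a coordinate $h$ of $Y$ at which $\beta_Z\mathbf t$ is positive. ∎

### F.2 Finite state spaces

It suffices to treat binary variables. For larger state spaces, split each into two non-empty blocks, let the blocks follow the binary model, and draw the state within each block uniformly and independently. This preserves (1) and (2) for functions of the blocks.

The difficulty is that contributions from different values of $Z$ could cancel. We pass to a *forest*, meaning a subgraph with no undirected cycle, on which all contributions have the same sign. The reduction is in the spirit of Meek (1995), and the sign rule is a form of explaining away (Wellman and Henrion, 1993). The next two lemmas are proved in Appendices F.3 and F.4.

**Lemma 6 (Forests).**

*(a) For $v\notin C$, there is a forest in $\mathcal G$ in which every vertex d-connected to $v$ given $C$ remains so.*

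*(b) If $v$ is not free for $Z$ in $\mathcal G$, then it is not free for $Z$ in some forest in $\mathcal G$.*

**Lemma 7 (Signs).** *Every forest has a strictly positive binary model with the following property. Whenever $a\not\perp b\mid C$, the covariance $\operatorname{Cov}(a,b\mid C=\mathbf c)$ is non-zero and has the same sign for every $\mathbf c$.*

We use Lemma 7 through the following consequence. Let $a\notin T\cup Z$ satisfy $a\not\perp T\mid Z$ in the forest. In each coordinate of $\mathbf t$, the function $P(a=1\mid\mathbf t,\mathbf z)$ is either constant or strictly monotone, in a direction that does not depend on the other arguments. At least one coordinate is strict: a connecting walk from $a$, stopped at its first treatment $t$, shows that $a\not\perp t\mid Z\cup(T-t)$. Hence

$$\text{one value $\mathbf t^*$ maximizes $P(a=1\mid\cdot,\mathbf z)$ for every $\mathbf z$, and none of these functions is constant.}\tag{8}$$

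**Proof of Lemma 5(a).** Take the forest of Lemma 6(b) and the model of Lemma 7. Choose $y\in Y$ with $v\not\perp y\mid T\cup Z$, and let $h$ be the value of $y$. Define

$$D(\mathbf t,\mathbf z)=\mathbb E[h\mid\mathbf t,\mathbf z,v=1]-\mathbb E[h\mid\mathbf t,\mathbf z,v=0],\qquad q(\mathbf t,\mathbf z)=P(v=1\mid\mathbf t,\mathbf z).$$

By Lemma 7, $D$ is non-zero with constant sign. Expanding over the two values of $v$ gives

$$\Theta_{Z+v}(h\mid\mathbf t,\mathbf t')-\Theta_Z(h\mid\mathbf t,\mathbf t')=\sum_{\mathbf z}P(\mathbf z\mid\mathbf t')\,D(\mathbf t,\mathbf z)\,\big[q(\mathbf t',\mathbf z)-q(\mathbf t,\mathbf z)\big].$$

Apply (8) with $a=v$. For the back-door formula, set $\mathbf t=\mathbf t^*$ and average over $\mathbf t'$. For the front-door formula, set $\mathbf t'=\mathbf t^*$ and average over $\mathbf t$. In each case all non-zero terms have one sign, and some term is non-zero. ∎

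**Proof of Lemma 5(b).** By (W1), some $y\in Y$ satisfies $y\not\perp T\mid Z$. Take the forest of Lemma 6(a) for $y$ and $Z$, and the model of Lemma 7. Let $h$ be the value of $y$, and apply (8) with $a=y$. Then $\mathbb E[h\mid\mathbf t^*,\mathbf z]$ strictly exceeds every average of $\mathbb E[h\mid\mathbf t,\mathbf z]$ over $\mathbf t$ with positive weights. The weights $P(\mathbf t\mid\mathbf z)$ give $B_Z(h\mid\mathbf t^*)>\mathbb E[h]$. The weights $P(\mathbf t)$ give $F_Z(h\mid\mathbf t^*)<\mathbb E[h\mid\mathbf t^*]$. ∎

### F.3 Proof of Lemma 6

**(a)** Delete the edges out of $C$. No connecting walk between vertices outside $C$ uses them. Let $A$ be the set of ancestors of $C+v$, and let $\Gamma$ be the component of $v$ in the subgraph induced on $A$. A connecting walk from $v$ that leaves $A$ is directed from then on and does not return. So every vertex d-connected to $v$ lies in $\Gamma$, or is a descendant of $\Gamma$ outside $A$.

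For each vertex of $\Gamma\setminus(C+v)$, choose one edge to a child in $A$. The chosen edges form a forest, because an undirected cycle in a DAG has a vertex with two outgoing edges. Extend them to a spanning tree of $\Gamma$.

Consider the tree path from $v$ to a vertex outside $C$. Its non-colliders have outgoing edges, so they are not in $C$. From each collider, the chosen edges lead to $C+v$. They cannot lead to $v$, since the unique tree path from that collider to $v$ begins with an incoming edge. So each collider has a descendant in $C$ in the tree, and the path is d-connecting.

Finally, take the descendants of $\Gamma$ outside $A$ in topological order, and attach each by one edge from a parent already in the tree. That parent is not in $C$, so the new leaf is d-connected to $v$.

**(b)** Apply (a) with $C=T\cup Z$, and take a connecting walk from $v$ to $Y$ in the resulting forest. If this walk meets $T$, its part up to the first treatment shows that $v\not\perp T\mid Z$ in the forest, and we are done.

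Otherwise the walk avoids $T$ and is connecting given $Z$. In $\mathcal G$, take also a walk from $v$ to $T$ that is connecting given $Z$ and meets $T$ only at its end. Delete from $\mathcal G$ all edges at $T$ except the last edge of this walk. Both walks survive. Applying (a) with $C=Z$ now gives a forest in which $v$ is d-connected to both $T$ and $Y$ given $Z$. Every treatment has degree at most one there, so a d-connecting path from $v$ to $Y$ avoids $T$. It therefore remains d-connecting given $T\cup Z$. ∎

### F.4 Proof of Lemma 7

Choose algebraically independent weights $\varepsilon_{uw}\in(0,1/(2|V|))$, one for each edge $u\to w$. For $\{0,1\}$-valued variables, set

$$P(w=1\mid\text{parents of }w)=\tfrac14+\sum_{u\to w}\varepsilon_{uw}\,u.$$

Let $a\not\perp b\mid C$, fix $\mathbf c$, and consider the unique path between $a$ and $b$. Sum out the variables off this path, with $C$ held at $\mathbf c$. The branches attached to the path are disjoint, and they have two effects, up to a positive constant.

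- Branches attached through parents of a path vertex $w$ average its kernel over those parents. By linearity, this only changes the intercept $\tfrac14$.
- Branches attached through children of $w$ contribute a positive likelihood $\ell_w(w)$. If $w\in C$, we also multiply $\ell_w$ by the indicator of its observed value.

Next, sum out the colliders on the path. The $2\times2$ table $P(a,b,\mathbf c)$ becomes a positive multiple of a product of matrices of three kinds.

1. Endpoints and non-colliders lie outside $C$ and contribute positive diagonal matrices.
2. A path edge $u\to w$, where $w$ is not a collider, contributes a transition matrix or its transpose. Its determinant is $\varepsilon_{uw}>0$.
3. A collider $u\to w\leftarrow u'$ contributes the matrix with entries $\kappa+d_w(\varepsilon_{uw}u+\varepsilon_{u'w}u')$, where $\kappa$ is a constant and $d_w=\ell_w(1)-\ell_w(0)$. Its determinant is $-d_w^2\,\varepsilon_{uw}\varepsilon_{u'w}$.

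We claim that $d_w\neq0$ at every collider. If $w\in C$, then $\ell_w$ vanishes at exactly one value. Otherwise $w$ has a proper descendant in $C$, and $d_w$ is a polynomial in the weights with rational coefficients. Set all weights to zero except those on a shortest directed path from $w$ to $C$. The polynomial becomes a non-zero multiple of the product of the remaining weights. So it is not the zero polynomial, and algebraic independence gives $d_w\ne0$.

The conditional covariance has the sign of the determinant of the table. This sign is $(-1)^r$, where $r$ is the number of colliders on the path, and it does not depend on $\mathbf c$. ∎
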